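# Why optimal packings drift: local learning in slowly changing environments

Claude

*Autonomous unpublished manuscript*

## Abstract

The tuning of single neurons can change over days while the geometry of the population code stays put. Could this be a by-product of keeping that geometry optimal? We study the optimal packing of $M$ attractor states by $D$ neurons when transition statistics wander slowly and then return, with no noise in learning. Suppose the optimal packing has dimension $k\ge2$ and is *regular*, a nondegeneracy condition that is generic when encoding is perfect. We prove that no smooth, local, error-correcting learning rule restores the code. Among any two neurons with non-proportional tuning (any three, if $k=2$), at least one is displaced by a generic small excursion. Under gradient descent, if $D>k$ and the neurons have distinct noise levels, excursions of arbitrarily small amplitude connect any two optimal codes that have no silent neuron. For irreducibly symmetric packings and small, reversible, symmetric random excursions, we compute the time course of this drift in large populations. Finally, with perfect encoding and a weak firing rate penalty, a continuous rule of any kind can avoid drift in all environments if and only if $D\ge M-1$.

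## 1. Introduction

Neural codes for familiar places and well-learned tasks change from day to day, even when behavior does not (Ziv et al., 2013; Driscoll et al., 2017). Quantitative theories of this *representational drift* typically rely on noise, either in synapses (Qin et al., 2023) or in the sampling of stimuli (Pashakhanloo and Koulakov, 2023; Pashakhanloo, 2025). Others relate it to continual learning (Si and Qin, 2026). Vastola (2025) asked how attractor states should be packed so that internal transitions mirror environmental ones. He closed by suggesting that drift might follow from changes in the transition statistics that are slow compared with optimization.

Is that enough to explain drift? A code will of course change if its optimum changes. But drift is measured in the *same* environment on different days, and one might expect a well-designed learner to retrace its steps when the statistics come back. The real question is whether such a learner exists.

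There are precedents for a negative answer. A deformable body with zero angular momentum rotates when its shape goes around a loop (Guichardet, 1984). Similar effects occur for density matrices (Uhlmann, 1986), dissipative systems (Landsberg, 1992), redundant robot arms (Shamir and Yomdin, 1988), and Gaussian optimal transport (Abdelgalil and Georgiou, 2024). The mathematics of Guichardet, Uhlmann, and Abdelgalil and Georgiou already covers one case of our problem: gradient descent with identical neurons, where the code rotates rigidly inside a fixed subspace. Lie brackets have also been used to study path independence and conservation laws of gradient flows (Li et al., 2022; Marcotte et al., 2023). Since the brain's learning rule is unknown, however, we would like a statement about all rules of a plausible kind.

In this paper, we prove such a statement. Near a regular packing of dimension at least two, drift cannot be removed by any smooth error-correcting rule in which each neuron updates its own parameters using its own error signal. The reason is an identity that involves only two neurons and holds whatever the others do. For linear rules we then determine where drift can lead, and in a symmetric setting how fast it goes. Noise anisotropy can be transformed away in the static packing problem, but here it decides whether the code is able to leave its subspace.

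## 2. Mathematical formulation of the tracking problem

The problem has four ingredients: an objective, a description of codes, a class of learning rules, and a model of environmental change.

**Objective.** We use the model of Vastola (2025), with the occupancy weights held uniform throughout. The environment is a Markov chain $p(y|x)$ on $M\ge3$ states, with $p(x|x)=0$. All chains below have $p(y|x)>0$ for $y\ne x$. State $x$ has an attractor $z_x\in\mathbb R^D$, and neuron $i$ has noise variance $\sigma_i^2$. Put $r_{x,i}=z_{x,i}/\sigma_i$ and $d_{xy}=|r_x-r_y|$. Internal dynamics, encoding with bias $b$, and decoding are given by

$$q(y|x)=\frac{(1-\delta_{xy})e^{-d_{xy}^2/2}}{Z_x},\qquad p_e(a|x)=\frac{e^b\delta_{ax}+Z_x\,q(a|x)}{e^b+Z_x},\qquad p_d(x|a)=\frac{p_e(a|x)}{\sum_{x'}p_e(a|x')},$$

where $Z_x$ normalizes $q(\cdot|x)$. Their composition is $p_{int}(y|x)=\sum_{a,a'}p_d(y|a')q(a'|a)p_e(a|x)$. For a firing rate penalty $\alpha>0$, the cost is

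$$J_p=-\frac1M\sum_{x\ne y}p(y|x)\log p_{int}(y|x)+\frac{\alpha}{2M}\sum_x|r_x|^2 .$$

Perfect encoding means $b=\infty$, in which case $p_{int}=q$.

**Codes and geometry.** The *tuning curve* of neuron $i$ is $v_i=(r_{x,i})_x\in\mathbb R^M$, and the neuron is *silent* if $v_i=0$. The *code* is the $M\times D$ matrix $V$ with columns $v_i$. Its row space is the *coding subspace*, and its *geometry* is $G=VV^T$. The cost depends only on the geometry, so $J_p(V)=f_p(G)$. The *error signal* of neuron $i$ is therefore

$$e_i=\partial J_p/\partial v_i=Lv_i,\qquad L=2\nabla f_p(G)=L^T .$$

**Learning rules.** Neuron $i$ has a vector of parameters $w_i$, and its tuning is a smooth function $v_i(w_i)$. A *local error-correcting rule* has the form

$$\dot w_i=F_i(w_i,e_i),\qquad F_i(w_i,0)=0,$$

with $F_i$ smooth. Write $P_i=-\partial_eF_i(w_i,0)$, and call $K_i=(\partial v_i/\partial w_i)P_i$ the neuron's *kernel*, so that $\dot v_i\approx-K_ie_i$. We require $n^TK_in>0$ for all $n\neq0$, which says that the response to any small error points downhill.

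Kernels may be asymmetric, may depend on $w_i$, and may differ arbitrarily between neurons. A rule is *linear* if $w_i=v_i$ and $\dot v_i=-K_ie_i$, with each $K_i$ constant and symmetric. Gradient descent on the $z_x$ is the linear rule with $K_i=\mu_iI$ and rates $\mu_i=\sigma_i^{-2}$.

**Environmental change.** An *excursion* is a piecewise $C^1$ loop of chains $p_s$, $0\le s\le1$, based at a chain $\bar p$. The learner starts from an optimal code and faces $p_{t/\tau}$ at time $t$. We ask: *as $\tau\to\infty$, does the code return along with the environment?*

## 3. Initial observations: regularity and the slow limit

**Regular environments.** Let $\mathcal G_k$ be the manifold of positive semidefinite $M\times M$ matrices of rank $k$ with $G\mathbf 1=0$. We call $\bar p$ *regular of dimension $k$* if the following hold for all $p$ in a ball around $\bar p$.

- **(R1)** The function $f_p$ has a unique positive semidefinite minimizer $G_p$. It lies in $\mathcal G_k$ and is smooth in $p$.
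- **(R2)** For each $D\ge k$, the Hessian of $J_p$ is positive definite transverse to the manifold of optimal codes $\mathcal F_p=\{V:VV^T=G_p\}$.
- **(R3)** The map $p\mapsto G_p\in\mathcal G_k$ is a submersion.

Excursions from a regular chain are always taken inside this ball, and we assume $D\ge k$. Regular chains are plentiful (see Appendix A).

**Proposition 1.** *Let $b=\infty$.*

1. *Every chain has a unique optimal geometry. It has rank at most $M-2$ and depends continuously on the chain.*
2. *Regular chains are open and dense. Each remains regular, with the same dimension, for all sufficiently large finite $b$.*
3. *Let $G\in\mathcal G_k$ with $k\le M-2$. For all sufficiently small $\alpha$, $G$ is the optimal geometry of a regular chain $p[G]$ that shares its permutation symmetries.*

For example, when $M\ge4$ and $\alpha$ is small, the regular $M$-gon is the optimal packing of a regular chain with dihedral symmetry.

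**The slow limit.** The symmetry of $L$ gives $v_j^Te_i=v_i^Te_j$, an analogue of zero angular momentum. This constraint survives as $\tau\to\infty$ and determines the motion (see Appendix B). Primes on time-dependent quantities denote $d/ds$.

**Lemma 2.** *Near a regular chain, the conditions*

$$V\in\mathcal F_{p_s},\qquad v_j^TK_i^{-1}v_i'=v_i^TK_j^{-1}v_j',\qquad w_i'=P_iK_i^{-1}v_i'\qquad(\text{all } i,j)\tag{1}$$

*define a smooth differential equation for $w$, linear in $p_s'$. Whenever its solution exists on $[0,1]$, the learning trajectory converges to it uniformly as $\tau\to\infty$. The solution exists for all sufficiently short excursions, and for all excursions if the rule is linear.*

Sections 4.1–4.3 concern this limit. An excursion then acts by a map $h$ on the parameters whose code lies in $\mathcal F_{\bar p}$, and the reversed excursion acts by $h^{-1}$. For an excursion $\bar p+\epsilon\xi(s)$,

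$$h(w)=w+\epsilon^2\,\Omega_\xi(w)+O(\epsilon^3),\tag{2}$$

where the vector field $\Omega_\xi$ depends linearly on the signed areas $\mathcal A_{ll'}(\xi)=\oint\xi_l\,d\xi_{l'}$.

**Shape excursions.** Write $G_{\bar p}=U\bar CU^T$, where $U$ is $M\times k$ with orthonormal columns. By (R3), we can fix a smooth family of chains $p(C)$, for $C$ near $\bar C$, with $p(\bar C)=\bar p$ and optimal geometry $UCU^T$. We call loops in this family *shape excursions*. Along them, $v_i=Uu_i$ with $u_i\in\mathbb R^k$, and $C=\sum_iu_iu_i^T$.

Define the *reduced kernel* $\hat K_i=(U^TK_i^{-1}U)^{-1}$, whose symmetric part is again positive definite. Equation (1) becomes

$$u_i'=\hat K_iSu_i,\tag{3}$$

where $S(s)$ is a symmetric matrix shared by all neurons and determined by $C'$.

## 4. Results: necessity, extent, and time course of drift

### 4.1. Drift under every local rule

Our main result says that no choice of nonlinearities, kernels, or cell types makes (2) trivial.

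**Theorem 3.** *Let $\bar p$ be regular of dimension $k\ge2$. Take any local error-correcting rule, and any parameters $\bar w$ whose code is optimal. Choose neurons with pairwise linearly independent tuning curves: two if $k\ge3$, and three if $k=2$.*

*After the slow excursion $\bar p+\epsilon\xi$, the joint change in their tuning curves is*

$$\epsilon^2\,\Phi(\mathcal A(\xi))+O(\epsilon^3),$$

*where the linear map $\Phi$ is not zero. If $\Phi(\mathcal A(\xi))\ne0$, there are $t,\delta>0$ such that, for all small $\epsilon$, repeating the excursion $\lfloor t/\epsilon^2\rfloor$ times changes one of these tuning curves by at least $\delta$.*

Thus the non-silent neurons that are stable under all small excursions share a single tuning shape, or at most two shapes if $k=2$. No special excursion is needed, since the exceptional areas lie in a proper linear subspace.

The mechanism is easy to describe. Choose features $m,n\in\mathbb R^k$ such that neuron $i$ responds to $m$ but not $n$, and neuron $j$ responds to $n$ but not $m$:

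$$m\cdot u_i=n\cdot u_j=1,\qquad n\cdot u_i=m\cdot u_j=0.\tag{4}$$

Now strengthen $m$, strengthen $n$, weaken $m$, and weaken $n$. In Appendix C we show that the resulting displacements $\Delta u$, per unit area, satisfy

$$u_j^T\hat K_i^{-1}\Delta u_i-u_i^T\hat K_j^{-1}\Delta u_j=n^T\hat K_im+m^T\hat K_jn.\tag{5}$$

The right side contains no other neuron and no derivative of a kernel, so neither can be used to cancel it. For a suitable choice of pair and features, it is nonzero because both neurons learn downhill.

### 4.2. Which codes can drift reach?

Take a linear rule, and group the neurons into classes $c$ with equal reduced kernel $\hat K_c$. Let $X_c$ be the matrix whose columns are the $u_i$ in class $c$. Equation (3) conserves

- **(I1)** the row space of each $X_c$;
- **(I2)** the number $\sum_ct_c\log\det(X_cX_c^T)$, for each linear relation $\sum_ct_c\hat K_c=0$ among the classes with $\operatorname{rank}X_c=k$.

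There are no other obstructions (see Appendix D).

**Theorem 4.** *Let $\bar p$ be regular of dimension $k\ge2$, let the rule be linear, and let $\mathcal N$ be any sufficiently small open ball around $\bar C$.*

1. *One optimal code can be carried to another by a slow shape excursion within $\mathcal N$ if and only if the two are joined by a path in $\mathcal F_{\bar p}$ along which (I1) and (I2) are constant.*
2. *If the reduced kernels are pairwise distinct and $D>k$, then any optimal code without silent neurons can be carried to any other such code.*

For gradient descent, the contrast is stark. With equal noise levels, the coding subspace never moves. With distinct noise levels, however close, varying only $k(k+1)/2$ environmental parameters can reassign the tuning of arbitrarily many neurons. The required excursion has small amplitude, although it may be long.

### 4.3. Time course for symmetric packings

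We next consider gradient descent under random excursions. We make three assumptions.

- The chain $\bar p$ is regular of dimension $k\ge2$. It is invariant under a group of permutations whose action on the range of $U$ commutes only with scalars. Hence $\bar C=\kappa I$. The polygon above is an example.
- The excursions $\bar p+\epsilon\xi$ are independent and identically distributed. The loops $\xi$ have uniformly bounded length, and their law is invariant under the group and under time reversal.
- The rates $\mu_i$ are independent draws from a law on a compact subinterval of $(0,\infty)$. The initial code is uniform on $\mathcal F_{\bar p}$. Rates, initial code, and excursions are independent.

Let $\dot G(s)$ be the derivative of $G_p$ at $\bar p$ in the direction $\xi(s)$. Split it into a stretch $\Theta=U^T\dot GU/(2\kappa)$ and a tilt $\Gamma=(I-UU^T)\dot GU/\kappa$. These enclose the antisymmetric matrix areas

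$$A=\oint d\Theta\,\Theta,\qquad B=-\oint\Gamma^Td\Gamma .$$

The second is a phase of the kind found by Wilczek and Zee (1984).

Let $V_t$ be the code after $\lfloor t/\epsilon^4\rfloor$ slow excursions. Its *correlation* with $V_0$ is $\operatorname{tr}(V_tV_0^T)/\operatorname{tr}G_{\bar p}$. Its *overlap* with $V_0$ is the mean squared cosine of the principal angles between their coding subspaces. Matrix norms are Frobenius norms.

**Theorem 5.** *Under these assumptions, let $\epsilon\to0$ and then $D\to\infty$. Let $\lambda,\lambda'$ be independent copies of $(\mu/\mathbb E\mu)^2$, and put $a=\mathbb E_\xi\|A\|^2/(2k)$. Then*

$$\mathbb E[\mathrm{correlation}]\to\mathbb E_\lambda\exp\Big(-\frac t{2k}\,\mathbb E_\xi\|B+\lambda A\|^2\Big),\qquad \mathbb E[\mathrm{overlap}]\to\mathbb E_{\lambda,\lambda'}\,e^{-at(\lambda-\lambda')^2}.$$

*If $a>0$ and $\lambda$ has a square-integrable density $\phi$, the limiting overlap is asymptotic to $\sqrt{\pi/(at)}\int\phi^2$ as $t\to\infty$.*

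The proof is in Appendix E. All neurons are driven by the same experience, so those with similar rates stay aligned for a long time. This is the origin of the $t^{-1/2}$ tail.

### 4.4. Drift under every continuous rule

Could a non-local learner do better? Define a *tracking rule* on a family of chains to be any map that takes a continuous path in the family, starting at a fixed chain, to an optimal code for its endpoint. We ask only that the map be continuous in the uniform topology. It may use global information and unlimited memory.

**Theorem 6.** *Let $b=\infty$ and $0<\alpha\le1/M$.*

1. *If $D\ge M-1$, there is a tracking rule on the set of all chains whose code depends only on the current chain.*
2. *If $1\le D\le M-2$, there is a family of chains, each with a one-dimensional optimal packing, on which every tracking rule drifts. Indeed, two paths with the same endpoint produce nonzero codes $V$ and $-V$.*

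Any one packing in this family fits into a single neuron. Keeping all of them stable takes $M-1$ neurons (see Appendix F).

## 5. Discussion

We have shown that slowly changing transition statistics suffice to make a regular packing of dimension at least two drift, and that a better local error-correcting rule cannot prevent it. Theorems 3 and 4 use only that the cost is a smooth function of the Gram matrix satisfying (R1)–(R3). They therefore apply to other objectives with these properties.

The mechanism differs from noise-driven drift in ways that could be tested. In the slow limit, drift depends on the sequence of environments and not on the time taken to traverse it. It is undone by traversing that sequence backwards. Under the assumptions of Theorem 5, the coding subspace turns over only because neurons differ.

The results have limits. We send $\tau\to\infty$ first, and finite-speed corrections may matter over long times. Proposition 1 does not cover small biases, or chains with forbidden transitions such as the strict nearest-neighbor cycle. Theorem 3 does not cover circuits in which one neuron's tuning depends on another's parameters. Nor does it cover rules that pull a neuron toward a stored tuning curve even when its error is zero. Such rules generally give up exact optimality, and it would be interesting to know how much they must give up.

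## Appendix A. Details of the regularity argument

Here we prove Proposition 1. Let $\Pi$ be the orthogonal projector onto $\mathbf 1^\perp$, and let $\delta_x$ be the standard basis vectors. Put

$$\Lambda_{xy}=(\delta_x-\delta_y)(\delta_x-\delta_y)^T,\qquad \Delta_p=\sum_{x\ne y}p(y|x)\Lambda_{xy}.$$

Then $d_{xy}^2=\langle G,\Lambda_{xy}\rangle$. Since $\Lambda_{xy}\mathbf 1=0$, we have $L\mathbf 1=(\alpha/M)\mathbf 1$ for every $b$. A critical code satisfies $LV=0$, so its geometry is *centered*: $G\mathbf 1=0$.

**Uniqueness.** At $b=\infty$,

$$f_p(G)=\frac{\langle G,\Delta_p+\alpha I\rangle}{2M}+\frac1M\sum_x\log Z_x,\qquad L=\frac{\Delta_p-\Delta_{q(G)}+\alpha I}{M}.$$

The second derivative in a symmetric direction $T$ is

$$f_p''(T,T)=\frac1{4M}\sum_x\operatorname{Var}_{y\sim q(\cdot|x)}\langle T,\Lambda_{xy}\rangle\ge0 .$$

So $f_p$ is convex, and $G\succeq0$ is optimal exactly when $L\succeq0$ and $LG=0$. Minimizers exist because $f_p\ge\alpha\operatorname{tr}G/(2M)$.

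If $T$ is centered and $f_p''(T,T)=0$, then $\langle T,\Lambda_{xy}\rangle$ is the same for all $x\neq y$, so $T$ is a multiple of $\Pi$. Along $\Pi$, the function $f_p$ has constant slope $\alpha(M-1)/(2M)>0$. The minimizer is therefore unique, and it is continuous in $p$ by compactness. Since $\operatorname{tr}\Delta_p=\operatorname{tr}\Delta_q=2M$, the restriction of $L$ to $\mathbf 1^\perp$ has positive trace. Hence $\operatorname{rank}G_p\le M-2$.

**Prescribing the optimum.** For $T$ symmetric, centered, and traceless, define

$$\rho[T](y|x)=-\frac{T_{xy}}2+\frac{T_{yy}-T_{xx}}{2M}\qquad(y\ne x).$$

Its rows sum to zero, and $\Delta_{\rho[T]}=T$. Adding $\rho[T]$ to a chain thus adds $T/M$ to $L$. For $G\in\mathcal G_k$ with $k\le M-2$ and range projector $\Pi_G$, set

$$L_G=\frac\alpha M\Big[I-\Pi+\frac{M-1}{M-1-k}(\Pi-\Pi_G)\Big],\qquad p[G]=q(G)+\rho[ML_G-\alpha I].\tag{6}$$

Call a chain *strict* if $\ker L=\operatorname{range}G_p$ at its optimum. For small $\alpha$, the array $p[G]$ has positive off-diagonal entries. It gives $L=L_G$ at $G$, so it is strict with optimum $G$. It inherits the symmetries of $G$.

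Strict chains are dense. If $p$ has optimum $G$ with matrix $L$, then $p+\epsilon\rho[M(L_G-L)]$ has matrix $(1-\epsilon)L+\epsilon L_G$ at $G$. It remains to show that strict chains are regular, both at $b=\infty$ and for large $b$.

**Nondegeneracy.** The Hessian of $J_p$ at an optimal code, in the direction $\eta$, is

$$\operatorname{tr}(\eta^TL\eta)+f_p''(T,T),\qquad T=V\eta^T+\eta V^T .$$

Suppose it vanishes, for a strict chain $\bar p$ at $b=\infty$. Then the columns of $\eta$ lie in the range of $G_{\bar p}$. So $T$ is a multiple of $\Pi$ with rank at most $M-2$, and $T=0$. These two conditions say that $\eta$ is tangent to $\mathcal F_{\bar p}$.

For any $b$, rotate the code to the form $(V_k,0)$, where $V_k$ has $k$ columns. The Hessian splits into the Hessian for $D=k$ and $D-k$ copies of $L$. Thus (R2) for $D=M$ implies (R2) for every $D\ge k$, and it also implies strictness.

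**Persistence.** The cost is smooth in $(p,\beta)$, where $\beta=e^{-b}$, including at $\beta=0$. Take $D=M$, and let $N$ be a small disc normal to the orbit $\mathcal F_{\bar p}$ at one of its points. Every code near the orbit can be rotated into $N$. For $(p,\beta)$ near $(\bar p,0)$, coercivity puts all global minimizers near the orbit, and $J_p|_N$ is strongly convex. So the critical points near the orbit form a single orbit, which consists of the global minimizers. It varies smoothly by the implicit function theorem.

The same argument with $D=k$ gives a critical code of rank $k$. Padded with zero columns, it is still critical, so the optimal geometry has rank $k$. This proves (R1) and (R2).

For (R3), let $\bar G$ and $\bar L$ belong to $(\bar p,0)$. For $G\in\mathcal G_k$ near $\bar G$, choose smoothly a rotation $O$ that fixes $\mathbf 1$ and maps the range of $\bar G$ to that of $G$, with $O=I$ at $\bar G$. The chain

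$$\bar p+\rho\big[\Delta_{q(G)}-\Delta_{q(\bar G)}+M(O\bar LO^T-\bar L)\big]$$

has matrix $O\bar LO^T$ at $G$, so its optimum is $G$. This is a smooth right inverse of $p\mapsto G_p$. Being a submersion is an open condition in $(p,\beta)$, which completes the proof. ∎

## Appendix B. Details of the slow limit

**The limiting equation.** Each $K_i$ is invertible, so $w\mapsto V$ is a submersion. Hence $\mathcal M=\{(p,w):V(w)\in\mathcal F_p\}$ is a manifold. The tangent space to $\mathcal F_p$ is $\mathcal T=\{V\Xi:\Xi^T=-\Xi\}$.

Given $p'$, the first condition in (1) confines $V'$ to a translate of $\mathcal T$. The second says that $\sum_i\eta_i^TK_i^{-1}v_i'=0$ for all $\eta\in\mathcal T$. This bilinear form is nondegenerate on $\mathcal T$, because $K_i^{-1}$ has positive definite symmetric part. So $V'$ is uniquely determined, and the third condition gives $w'$. The result is smooth on $\mathcal M$ and linear in $p'$. Solutions exist for short excursions. For linear rules they always exist, since $\mathcal F_p$ is compact.

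**Convergence.** Let $\Psi=J_p(V)-\min J_p$. Take a thin compact neighborhood, in $(p,w)$-space, of the solution of (1). There, by (R2), the quantities $\Psi$, $|e|^2$, and $\operatorname{dist}(V,\mathcal F_p)^2$ are comparable. Also $|\partial_p\Psi|\le c_1\sqrt\Psi$, since $\partial_p\Psi$ vanishes on $\mathcal M$. Until the trajectory leaves the neighborhood,

$$\dot\Psi=-\sum_ie_i^TK_ie_i+O(|e|^3)+\tau^{-1}\partial_p\Psi\cdot p'\le-c_2\Psi+c_3\sqrt\Psi/\tau .$$

As $\Psi(0)=0$, this gives $|e|=O(1/\tau)$. In slow time, $w_i'=-\tau P_ie_i+O(1/\tau)$ is therefore bounded. Using $v_j^Te_i=v_i^Te_j$, all three conditions in (1) hold up to $O(1/\tau)$.

Stop the trajectories on exit. By the Arzelà–Ascoli theorem, any sequence of them has a subsequence converging uniformly, with derivatives converging weakly and stopping times converging. The conditions (1) are linear in the derivatives, with continuous coefficients, so they pass to the limit. The limit is thus the solution of (1) up to the limiting stopping time. That solution stays inside the neighborhood, so there is no exit for large $\tau$. This proves Lemma 2. ∎

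**Small loops.** Let $\mathcal X_l$ be the vector field on $\mathcal M$ given by (1) when $p$ moves at unit speed along its $l$th coordinate. Two Picard iterations, together with $\oint d\xi=0$, give (2) with

$$\Omega_\xi=\sum_{l<l'}\mathcal A_{ll'}(\xi)\,[\mathcal X_l,\mathcal X_{l'}].$$

The solution depends smoothly on $\epsilon$ and on its initial value. So the remainder is $O(\epsilon^3)$ in $C^2$ on compact sets, uniformly over loops of bounded length.

**Shape excursions.** On the product manifold $\prod_i\{w_i:v_i\in\operatorname{range}U\}$, define for each symmetric $S$ the vector field

$$(Y_S)_i=P_iK_i^{-1}U\hat K_i\,Su_i .\tag{7}$$

It gives $u_i'=\hat K_iSu_i$ and $v_j^TK_i^{-1}v_i'=u_j^TSu_i$. Its integral curves therefore solve (1) along $p(C)$, with $C=\sum_iu_iu_i^T$. Moreover,

$$\operatorname{tr}(SC')=2\sum_i(Su_i)^T\hat K_i(Su_i)>0\qquad(S\ne0),$$

because the $u_i$ span $\mathbb R^k$. Hence $S\mapsto C'$ is a linear bijection of the symmetric matrices, which proves (3).

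## Appendix C. Details of the two-neuron calculation

Here we prove Theorem 3. Take $m,n$ as in (4) at the point $\bar w$, and put $S=mm^T$ and $T=nn^T$.

At $\bar w$, the fields $Y_S$ and $Y_T$ move $C$ in two directions. The lifts under (1) of these two constant directions have the form $Y_{S(w)}$ and $Y_{T(w)}$, where $S(w)$ and $T(w)$ are smooth, symmetric, and equal to $S$ and $T$ at $\bar w$. By the Leibniz rule, the bracket of the lifts at $\bar w$ is

$$\Omega=[Y_S,Y_T]+Y_R$$

for some symmetric matrix $R$. This is the displacement per unit area around a small parallelogram in $C$. The image of that parallelogram under $p(C)$ is $\bar p+\epsilon\xi_\epsilon$, where $\xi_\epsilon$ converges to a loop $\xi$, uniformly and with its derivative. So $\Omega=\Omega_\xi(\bar w)$ by (2).

For a tangent vector $Z$, write $Zu_i$ for the derivative of $u_i$ along $Z$, and define

$$\omega(Z)=u_j^T\hat K_i^{-1}(Zu_i)-u_i^T\hat K_j^{-1}(Zu_j).$$

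Then $\omega(Y_R)=u_j^TRu_i-u_i^TRu_j=0$. Next,

$$[Y_S,Y_T]u_i=Y_S\big(\hat K_in\,(n\cdot u_i)\big)-Y_T\big(\hat K_iSu_i\big).$$

By locality, the function $\hat K_iSu_i$ depends only on $w_i$. By (7), the $i$th component of $Y_T$ vanishes at $\bar w$, since $Tu_i=0$. So the second term is zero. In the first term, the derivative of $\hat K_i$ is multiplied by $n\cdot u_i=0$. The same reasoning applies to neuron $j$, with the roles of $S$ and $T$ exchanged. We obtain

$$[Y_S,Y_T]u_i=(n^T\hat K_im)\,\hat K_in,\qquad [Y_S,Y_T]u_j=-(m^T\hat K_jn)\,\hat K_jm .$$

Hence $\omega(\Omega)=n^T\hat K_im+m^T\hat K_jn$, which is (5). If this is nonzero, then $\Omega$ moves $v_i$ or $v_j$, and $\Phi\ne0$.

**The case $k\ge3$.** Pick $g\ne0$ orthogonal to $u_i$ and $u_j$. Replacing $(m,n)$ by $(m+\theta g,\,n+\theta g)$ preserves (4). The right side of (5) becomes

$$\theta^2\,g^T(\hat K_i+\hat K_j)g+O(\theta),$$

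which is positive for large $\theta$.

**The case $k=2$.** Label the three neurons $1,2,3$, and let $g_i$ be $u_i$ rotated by a right angle. For the pair $(i,j)$, condition (4) makes $n$ a nonzero multiple of $g_i$ and $m$ a nonzero multiple of $g_j$. So (5) is a nonzero multiple of

$$N_{ij}=g_i^T\hat K_ig_j+g_j^T\hat K_jg_i .$$

Three vectors in the plane satisfy a nontrivial relation $\sum_ic_ig_i=0$. Then

$$\sum_{i,j}c_ic_jN_{ij}=2\Big(\sum_ic_i\hat K_i^Tg_i\Big)\cdot\Big(\sum_jc_jg_j\Big)=0 .$$

Each $N_{ii}$ is positive, so some $N_{ij}$ with $i\ne j$ is nonzero.

**Accumulation.** By (2), repeating the excursion is a consistent one-step scheme for $\dot w=\Omega_\xi(w)$, with step $\epsilon^2$ and local error $O(\epsilon^3)$. For small fixed $t$, the result of $\lfloor t/\epsilon^2\rfloor$ repetitions converges to the time-$t$ flow. That flow changes the chosen tuning curves by $t\,\Phi(\mathcal A(\xi))+O(t^2)$, which is nonzero. ∎

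## Appendix D. Details of the reachability argument

Here we prove Theorem 4. The idea of steering many systems with one input by exploiting their differences comes from ensemble control (Li and Khaneja, 2006). The passage from pairs to all classes is a standard lemma (Ribet, 1976).

**The Lie algebra.** The fields $Y_S$ are now linear. Let $\mathfrak g\subset\bigoplus_c\mathfrak{gl}_k$ be the Lie algebra generated by the tuples $(\hat K_cS)_c$. Let $\mathfrak g_0\subset\bigoplus_c\mathfrak{sl}_k$ be its image on taking traceless parts.

The matrices $\hat K_cS$ are simultaneously conjugate to $\hat K_c^{1/2}S\hat K_c^{1/2}$, and the symmetric matrices generate $\mathfrak{gl}_k$. So $\mathfrak g_0$ projects onto each factor.

Since $\mathfrak{sl}_k$ is simple, the projection of $\mathfrak g_0$ to two factors $c\ne c'$ is either onto or the graph of an automorphism (Goursat's lemma). An automorphism preserves the Killing form, and hence the trace of the square. For the traceless part of $\hat K_cnn^T$, that trace is $(1-1/k)(n^T\hat K_cn)^2$. A graph would thus force $n^T\hat K_cn=n^T\hat K_{c'}n$ for all $n$, so that $\hat K_c=\hat K_{c'}$. Therefore $\mathfrak g_0$ projects onto every pair of factors.

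Fix $c$. For each $c'\ne c$, the elements of $\mathfrak g_0$ that vanish in factor $c'$ form an ideal projecting onto factor $c$. The iterated commutator of these ideals vanishes in every factor but $c$. It still projects onto factor $c$, since $[\mathfrak{sl}_k,\mathfrak{sl}_k]=\mathfrak{sl}_k$. Consequently,

$$\mathfrak g\supset[\mathfrak g,\mathfrak g]=[\mathfrak g_0,\mathfrak g_0]=\bigoplus_c\mathfrak{sl}_k .$$

**Necessity.** Under (3), $X_c$ is multiplied on the left by a matrix with determinant $\exp\int\operatorname{tr}(\hat K_cS)\,ds$. This conserves (I1) and (I2). Shrinking a shape excursion to the constant loop inside $\mathcal N$ moves its final code along the required path in $\mathcal F_{\bar p}$.

**Sufficiency.** Let $\mathcal O\subset\mathbb R^{k\times D}$ be a level set of (I1) and (I2). In a fixed orthonormal basis of its row space, $X_c$ is an injective $k\times r_c$ matrix $Z_c$, where $r_c$ is its rank. Condition (I2) imposes linear constraints on the numbers $\log|\det Z_c|$ for the classes with $r_c=k$. So $\mathcal O$ is a manifold.

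If $r_c<k$, then $\mathfrak{sl}_kZ_c$ contains every direction. If $r_c=k$, it contains every direction that preserves the determinant. The generators change the log-determinants at rates $(\operatorname{tr}\hat K_cS)_c$, and the annihilator of these vectors is exactly the set of relations in (I2). Hence $\mathfrak g$ spans the tangent space of $\mathcal O$ at every point.

We now use the Chow–Rashevskii theorem: if a family of smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many integral arcs of the family, run forwards or backwards (Montgomery, 2002). Apply it to the component of $\{X\in\mathcal O:XX^T\in\mathcal N\}$ that contains the given path. Along the resulting curve, $C=XX^T$ is a loop in $\mathcal N$. This is the required excursion, and part 1 follows.

**Distinct kernels.** Each class is now a single neuron. Since $k\ge2$, condition (I2) is empty, and (I1) records only which neurons are silent. The manifold $\mathcal F_{\bar p}$ is a Stiefel manifold of $k$-frames in $\mathbb R^D$, so it is connected for $D>k$. Each set $\{u_i=0\}$ is a closed submanifold of codimension $k\ge2$. Removing these sets leaves it path connected, which proves part 2. ∎

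## Appendix E. Details of the time course calculation

Here we prove Theorem 5. Rescale the $u_i$ so that $\sum_iu_iu_i^T=I$ on $\mathcal F_{\bar p}$, and put $H_l=\sum_i\mu_i^lu_iu_i^T$.

**One excursion.** Let $U_s$ be the orthonormal frame of the range of $G_{p_s}$ with $U_0=U$ and $U_s^TU_s'=0$. Then $U_s=U+\epsilon\Gamma+O(\epsilon^2)$, and

$$U^TU_1=I+\int(U-U_s)^T\,dU_s=I+\epsilon^2B+O(\epsilon^3).$$

In this moving frame, (1) reads $u_i'=\mu_iSu_i$, where $SH_1+H_1S=2\epsilon\Theta'+O(\epsilon^2)$. Define $\Theta_H(s)$ by $\Theta_HH_1+H_1\Theta_H=2\Theta$, with $H_1$ frozen at its initial value, and put $A_H=\oint d\Theta_H\,\Theta_H$. Then $S=\epsilon\Theta_H'+O(\epsilon^2)$, and $\int S\,ds$ is symmetric and $O(\epsilon^2)$. Expanding the linear equation for $u_i$ to second order gives

$$\Omega_\xi u_i=Q(\mu_i;H)u_i,\qquad Q(\mu;H)=B+\mu^2A_H+\mu R .$$

The symmetric matrix $R$ is fixed by the return of $\sum_iu_iu_i^T$ to $I$:

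$$RH_1+H_1R=-[A_H,H_2].$$

All of these matrices are linear in $\mathcal A(\xi)$.

**Many excursions.** Let $\psi$ be a smooth function on $\mathcal F_{\bar p}$, and put $g=\psi\circ h-\psi$. By (2), $g=\epsilon^2\Omega_\xi\psi+O(\epsilon^3)$ in $C^2$. Therefore

$$\psi\circ h+\psi\circ h^{-1}-2\psi=g-g\circ h^{-1}=\epsilon^4\Omega_\xi^2\psi+O(\epsilon^5).$$

By reversibility, $h$ and $h^{-1}$ have the same law. So $\epsilon^{-4}(\mathbb E\,\psi\circ h-\psi)\to\frac12\mathbb E\,\Omega_\xi^2\psi$ uniformly.

Choose finitely many area tensors with $\sum_r\mathcal A_r\otimes\mathcal A_r=\mathbb E\,\mathcal A\otimes\mathcal A$, and mark the corresponding quantities with a subscript $r$. The limiting operator $\frac12\sum_r\Omega_r^2$ generates the Stratonovich equation

$$du_i=\sum_rQ_r(\mu_i;H)\,u_i\circ dW_r,\tag{8}$$

where the $W_r$ are independent Brownian motions. This equation has smooth coefficients on a compact manifold, so smooth functions form a core for its generator. Uniform convergence of the rescaled one-step generators on a core implies convergence of the semigroups (Ethier and Kurtz, 1986, Theorem 1.6.5). Hence $V_t$ converges in law to the solution of (8).

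**Many neurons.** We use a synchronous coupling, as in Sznitman (1991). First,

$$\Omega_rH_l=[B_r,H_l]+[A_{H,r},H_{l+2}]+R_rH_{l+1}+H_{l+1}R_r .\tag{9}$$

So the Itô form of (8) has drift $Q_0(\mu_i;H)u_i$, where $Q_0=\frac12\sum_r(Q_r^2+\Omega_rQ_r)$ depends on the code only through $H=(H_1,\dots,H_4)$. If the rates lie in $[\mu_-,\mu_+]$, then $\mu_-^lI\preceq H_l\preceq\mu_+^lI$. On this compact convex set, all the coefficients are bounded and Lipschitz, uniformly in $D$.

Let $\bar H_l=(\mathbb E\mu^l)I$. At $\bar H$, both $R_r$ and (9) vanish, and $Q_r=B_r+\lambda A_r$. Freezing $H$ at $\bar H$ in the Itô equation therefore gives the orthogonal flow

$$dO_\lambda=\sum_r(B_r+\lambda A_r)\,O_\lambda\circ dW_r,\qquad O_\lambda(0)=I .$$

Realize the uniform initial code as $u_i(0)=N^{-1/2}g_i$, where the $g_i$ are independent centered Gaussians with covariance $I/D$ and $N=\sum_ig_ig_i^T$. Put $\tilde u_i=O_{\lambda_i}g_i$ and $\mathcal D=\sum_i|u_i-\tilde u_i|^2$. Then $\mathcal D(0)=\|I-N^{1/2}\|^2\le\|I-N\|^2$, which has mean $O(1/D)$.

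Given $W$ and the rates, the $\tilde u_i(t)$ are again independent Gaussians with covariance $I/D$. So the moments $\tilde H$ formed from them satisfy $\mathbb E\|\tilde H-\bar H\|^2=O(1/D)$. Since $\sum_i|u_i|^2=k$, the Cauchy–Schwarz inequality gives $\|H-\tilde H\|\le c(\sqrt{\mathcal D}+\mathcal D)$. As $H$ is bounded, it follows that $\mathbb E\|H-\bar H\|^2\le c(\mathbb E\mathcal D+1/D)$. Here and below, $c$ denotes constants independent of $D$.

For each Itô coefficient, write

$$Q(H)u_i-Q(\bar H)\tilde u_i=\big(Q(H)-Q(\bar H)\big)u_i+Q(\bar H)(u_i-\tilde u_i).$$

Itô's formula then gives $\frac d{dt}\mathbb E\mathcal D\le c(\mathbb E\mathcal D+1/D)$. By Gronwall's inequality, $\mathbb E\mathcal D(t)=O(1/D)$ for fixed $t$. The law of large numbers, conditional on $W$, now shows that

$$\mathsf R:=\sum_iu_i(t)u_i(0)^T\longrightarrow\mathbb E_\lambda O_\lambda(t)$$

in probability. The correlation is $\operatorname{tr}\mathsf R/k$ and the overlap is $\|\mathsf R\|^2/k$. Both are bounded, so their means converge.

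**The two averages.** Put $X=B+\lambda A$ and $X'=B+\lambda'A$. The Itô drift of $O_\lambda$ is $\frac12\mathbb E_\xi[X^2]\,O_\lambda$. That of $O_\lambda^TO_{\lambda'}$ is

$$O_\lambda^T\;\mathbb E_\xi\big[\tfrac12X^2+\tfrac12X'^2-XX'\big]\;O_{\lambda'} .$$

The symmetry group acts on $(A,B)$ by simultaneous conjugation and preserves their law. Both expected matrices therefore commute with the group, so they are scalars. Taking traces, these scalars are $-\mathbb E_\xi\|X\|^2/(2k)$ and $-a(\lambda-\lambda')^2$. This gives the two formulas in the theorem.

If $\phi\in L^2$, then $\lambda-\lambda'$ has a bounded continuous density whose value at zero is $\int\phi^2$. Rescaling the Gaussian integral by $\sqrt{at}$ gives the stated asymptotics. ∎

## Appendix F. Details of the topological argument

Here we prove Theorem 6. If $D\ge M-1$, choose an $M\times D$ matrix $Q$ with $QQ^T=\Pi$. The code $G_p^{1/2}Q$ is optimal, and it is continuous in $p$ by Proposition 1. This proves part 1.

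For part 2, let $n$ range over the unit sphere $S^{M-2}$ of $\mathbf 1^\perp$, and consider the chains $p[\delta nn^T]$ from (6). In this case $ML_G-\alpha I$ has eigenvalues $0$, $-\alpha$, and $\alpha/(M-2)$. So the entries of $\rho[ML_G-\alpha I]$ are at most $\alpha\le1/M$ in absolute value. As $\delta\to0$, the off-diagonal entries of $q$ tend uniformly to $1/(M-1)$. Hence, for a small fixed $\delta>0$, all of these are chains with positive off-diagonal entries. The optimal geometry is $\delta nn^T$, and $n$ and $-n$ give the same chain.

Let the starting chain correspond to $n_0$. For $n$ in the closed hemisphere around $n_0$, give the tracking rule the path of chains that follows the shortest arc from $n_0$ to $n$. It returns a code $\sqrt\delta\,n\,\zeta(n)^T$, where $\zeta(n)\in\mathbb R^D$ is a unit vector that depends continuously on $n$.

Suppose that $\zeta(n)\ne\zeta(-n)$ everywhere on the equator. On the hemisphere, define

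$$\chi(n)=\zeta(n)-(1-n\cdot n_0)\;\zeta\big(2(n\cdot n_0)n_0-n\big).$$

Off the equator, $|\chi(n)|\ge n\cdot n_0>0$. On the equator, $\chi(n)=\zeta(n)-\zeta(-n)$, which is odd and nonzero. So $\chi$ extends to a continuous odd map $S^{M-2}\to\mathbb R^D$ with no zero. The Borsuk–Ulam theorem says that every continuous odd map $S^{M-2}\to\mathbb R^D$ has a zero when $D\le M-2$ (Matoušek, 2003), so this is impossible.

Therefore $\zeta(n)=\zeta(-n)$ for some $n$ on the equator. The paths to $n$ and to $-n$ end at the same chain, and they produce the codes $\pm\sqrt\delta\,n\,\zeta(n)^T$. ∎
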